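# The Price of Local Merges in Logic-based Entity Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lace⁺ framework resolves entities with rules that merge objects globally and values locally. Local merges can simulate global ones, and they leave the data complexity classes of reasoning unchanged. We study the converse simulation, together with the time needed to compute all merges that a fixed rule set derives. Our main result is a dichotomy for *matching rules*, which compare two facts of one relation attribute by attribute, when the similar pairs of values are listed in the input. Either a rule set can be simulated by global rules with acyclic bodies, and its merges are computed in expected time $O(n\log n)$, or computing them is at least as hard as detecting triangles or hypercliques. A polynomial-time test separates the two cases. For arbitrary rules we give an algorithm with expected time $O(n^{w+\varepsilon})$, where $w$ is the submodular width of the rule bodies once their cells are made explicit. Unless triangles can be detected in almost linear time, it is undecidable whether an arbitrary rule set has an almost linear algorithm.

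## 1 Introduction

Entity resolution (ER) finds the constants of a database that denote the same thing. In *collective* ER one such discovery enables others, so the result is a fixpoint. This fixpoint must be computed on large databases, where even quadratic time is usually too slow.

Lace (Bienvenu, Cima, and Gutiérrez-Basulto 2022) specifies collective ER by rules that merge objects *globally*, that is, in all their occurrences. Lace⁺ (Bienvenu et al. 2023) adds *local* merges of individual cells. A merged cell holds a set of values, and two cells join when their sets intersect. Fagin et al. (2023) use a closely related semantics. Bienvenu et al. prove that local merges can simulate global ones, and that adding them does not raise the data complexity of their reasoning tasks.

Complexity classes are too coarse to show whether local merges are really free. Global rules shaped like functional dependencies (FDs) are evaluated in time $O(n\log n)$ by congruence closure (Downey, Sethi, and Tarjan 1980). That algorithm relies on the transitivity of equality, and intersection of sets is not transitive. So when can local merges be reduced to efficient global ones, and what do they cost otherwise?

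We answer the first question completely for matching rules, which are the Lace⁺ counterpart of matching dependencies on one relation (Fan 2008; Bertossi, Kolahi, and Lakshmanan 2013). Throughout, rules are fixed, the similar pairs of values are part of the input, and running times are in expectation.

- Every set of matching rules either reduces in linear time to acyclic global rules, or is triangle-hard or hyperclique-hard (Theorem 1). The criterion is testable in polynomial time. It depends on how the rules interact: adding a rule can make a hard set easy.
- The merges of an arbitrary rule set can be computed in time $O(n^{w+\varepsilon})$, for a submodular width $w$ that ignores rule heads (Theorem 2). Thus recursion adds nothing to the exponent that submodular-width algorithms need to test one rule body once. This also covers the chase of equality-generating dependencies.
- Under the hyperclique hypothesis, some matching rules need essentially quadratic time, matching our upper bound. For other acyclic bodies, locality can turn an $O(n\log n)$ task into $k$-clique detection (Theorem 3).
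- Under the triangle hypothesis, no decidable criterion covers arbitrary rules (Theorem 4).

We do not study the choices that arise when soft rules conflict with denial constraints. These already make reasoning NP-hard.

Earlier work on these set-valued semantics gives polynomial-time bounds (Bienvenu et al. 2023; Fagin et al. 2023) and logarithmic-space fragments (Scafoglieri 2026). The quadratic lower bound for Swoosh (Benjelloun et al. 2009) counts calls to a black-box matcher. Bertossi and Gardezi (2013) separate polynomial from NP-hard query answering for certain matching dependencies under another semantics. To our knowledge, no fine-grained classification of local merges was known. Related effects are known for single non-recursive queries: intersection joins can make acyclic queries hard (Abo Khamis et al. 2022), and FDs can make cyclic ones easy (Carmeli and Kröll 2020). Our hard problems are those used for cyclic queries by Brault-Baron (2013). The sources of our algorithmic techniques are discussed in Section 4. All proofs are in the appendix.

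## 2 Preliminaries

**Databases.** A database $D$ is a finite set of facts $R(t,c_1,\dots,c_k)$, each with its own tuple identifier (tid) $t$. Every position of $R$ holds either *objects* or *values*. If $i$ is a value position, then $\langle t,i\rangle$ is a *cell*. Values carry a reflexive and symmetric *similarity* relation $\approx$. As in Fagin et al. (2023), its pairs over the values of $D$ are listed with $D$. The size $n$ counts facts and similar pairs.

**Rules.** We follow Bienvenu et al. (2023). A rule body is a conjunction of relational atoms and similarity atoms on values. Each variable occurs in a relational atom, and only at positions of one type. A rule *for objects* merges the objects assigned to two variables. A rule *for values* merges two cells, each given by a body atom and one of its value positions.

A *state* $\theta$ consists of an equivalence relation on objects and one on cells. The induced database $D_\theta$ replaces each object by its class, each tid by a singleton, and the value in each cell by the set of values in the cell's class. A *match* of a body in $D_\theta$ chooses a fact for each relational atom such that:

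1. each constant belongs to the set at its position;
2. for each variable $z$, the intersection $h(z)$ of the sets at its occurrences is nonempty;
3. each atom $u\approx u'$ holds for some members of $h(u)$ and $h(u')$, where $h(c)=\{c\}$ for a constant $c$ of $D$.

A state is *closed* under a rule set $\Gamma$ if it contains the merge demanded by every match. Matches persist as the state grows. Hence there is a least closed state $\mathsf{res}(D,\Gamma)$, and applying the rules in any order reaches it. The problem $\mathrm{Resolve}(\Gamma)$ is to compute this state, as a partition, given $D$.

Without denial constraints, $\mathsf{res}(D,\Gamma)$ is the unique maximal Lace⁺ solution, whichever rules are hard or soft. With inequality-free constraints, a solution exists exactly when the state computed from the hard rules satisfies them.

**Width.** A body is *acyclic* if it has a join tree. Consider the monotone submodular functions $f$ on sets of its variables with $f(\emptyset)=0$ and $f(e)\le1$ for the variable set $e$ of each atom. The *submodular width* (Marx 2013) is the least $w\ge 1$ such that every such $f$ admits a tree decomposition with $f(B)\le w$ for all bags $B$.

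**Running time.** We use a word RAM with hashing, and all time bounds are in expectation. *Almost linear* means $O(n^{1+\varepsilon})$ for every $\varepsilon>0$. A *linear reduction* makes one call, with linear time before and after it.

For $k\ge3$, the Loomis–Whitney problem $\mathrm{LW}_k$ asks whether the join of $k$ relations is nonempty, where there are $k$ variables and the $i$th relation omits exactly the $i$th variable. So $\mathrm{LW}_3$ is triangle detection, measured in the number of edges. The *triangle hypothesis* says that it has no almost linear algorithm (Abboud and Vassilevska Williams 2014).

The *hyperclique hypothesis* says that, for $k>r\ge3$ and $\varepsilon>0$, $k$-cliques in $r$-uniform hypergraphs on $N$ vertices cannot be detected in time $O(N^{k-\varepsilon})$ (Lincoln, Vassilevska Williams, and Williams 2018). Taking $r=k-1$, it excludes almost linear algorithms for $\mathrm{LW}_k$ with $k\ge4$. Both hypotheses cover randomized algorithms.

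## 3 Local Merges under Matching Rules

### 3.1 Syntax of Matching Rules

An *attribute* is a position of a relation, other than the tid position. Two facts of that relation *agree on* $A$ in a state if their $A$-objects, or their $A$-cells, are equivalent. They pass the *overlap test* $A$ if their sets at $A$ intersect. For a value attribute $A$, they pass the *similarity test* $\tilde A$ if these sets contain similar values. Agreement implies overlap, and overlap implies similarity. We identify an attribute with its overlap test.

**Definition 1.** A *matching rule* $X\Rightarrow A$ consists of a set $X$ of tests and an attribute $A$, all of one relation $R$. It merges the $A$-entries of any two $R$-facts that pass every test in $X$.

This is a Lace⁺ rule with two $R$-atoms, a shared variable for each overlap test and a similarity atom for each similarity test. A set of matching rules may concern several relations, which interact through shared objects.

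**Example 1.** Take $\mathrm{Author}(\mathit{aid},\mathit{name},\mathit{inst})$, where only *name* is a value attribute, and let
$$\Gamma_1=\{\ \mathit{aid}\Rightarrow\mathit{name},\quad \mathit{name}\ \mathit{inst}\Rightarrow\mathit{aid}\ \}.$$
If names were merged globally, this would be a chase with two FDs. With local merges it detects triangles.

Let a graph have parts $I,J,Q$. For each edge $pq$ with $q\in Q$, create a fact with author $p$, name $q$ and a fresh institution. For each edge $ij$ between $I$ and $J$, create facts with authors $i$ and $j$, fresh names and one common fresh institution. The first rule collects the $Q$-neighbours of each author in its name set. The second then merges two authors exactly when the graph has a triangle.

A value attribute $A$ is *dynamic* if some rule with head $A$ lacks the overlap test $A$. All other attributes, including the object attributes, are *rigid*. The cells of a rigid value attribute merge only with cells holding the same value, so these merges affect no test.

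We put $\Gamma$ in *normal form* in two steps. First, redirect the rules whose head is a rigid value attribute $A$ to a new value attribute $A'$ that no rule tests. Second, add $A\Rightarrow A$ for each rigid attribute $A$. The new column records exactly the merges formerly made on $A$, so the old and new problems linearly reduce to each other. In normal form, every attribute is the head of a rule.

### 3.2 Tame Sets of Matching Rules

Fix a relation and its rules, in normal form. For a set $X$ of tests, let ${\downarrow}X$ be $X$ together with $\tilde A$ for each value attribute $A\in X$. Let $X^+$ be the least set $U$ of attributes such that
$$(Y\Rightarrow A)\in\Gamma\ \text{ and }\ Y\subseteq{\downarrow}(X\cup U)\quad\text{imply}\quad A\in U.$$
In a closed state, facts that pass $X$ agree on $X^+$. This is FD closure without reflexivity, since overlapping cells need not be merged. Write $B^+$ for $\{B\}^+$, and call $B$ *global* if $B\in B^+$. Rigid attributes are global. Finally, put
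$$\delta(B)=\bigcap_{(Y\Rightarrow B)\in\Gamma}Y^+ .$$
Whichever rule merges two $B$-cells, their facts end up agreeing on $\delta(B)$.

**Definition 2.** For a set $X$ of tests, $X^*$ is the least set $W$ of attributes such that:

- **(T1)** $W^+\subseteq W$;
- **(T2)** $\big(\{B\}\cup(W\cap\delta(B))\big)^+\subseteq W$ for each overlap test $B\in X$;
- **(T3)** $\big(\{\tilde B\}\cup(W\cap B^+)\cup\{\tilde C\in X\mid C\in B^+,\ C\text{ global}\}\big)^+\subseteq W$ for each $\tilde B\in X$.

A set of matching rules is *tame* if every rule $X\Rightarrow A$ of its normal form has $A\in X^*$.

Intuitively, $X^*$ collects the agreements that can be established by following one non-transitive test at a time. Each such step may use only what is known about the cells or values that witness that test.

**Example 2.** In $\Gamma_1$ we have $\delta(\mathit{name})=\{\mathit{aid},\mathit{name}\}$ and $\{\mathit{name},\mathit{inst}\}^*=\{\mathit{inst}\}$, so $\Gamma_1$ is not tame. The same computation applies to the two hard rules in the running example of Bienvenu et al. (2023).

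Now add $\mathit{aid}\Rightarrow\mathit{inst}$ to $\Gamma_1$. Then $\mathit{inst}\in\delta(\mathit{name})$, and (T2) puts *aid* into $\{\mathit{name},\mathit{inst}\}^*$. The larger set is tame. If institutions are instead values, merged locally, then $\{\mathit{name},\mathit{inst}\}^*=\emptyset$ and tameness is lost again.

**Theorem 1.** *Tameness is decidable in polynomial time. Let $\Gamma$ be a set of matching rules.*

1. *If $\Gamma$ is tame, then $\mathrm{Resolve}(\Gamma)$ linearly reduces to $\mathrm{Resolve}(\Lambda)$ for a set $\Lambda$ of rules for objects with acyclic bodies, and can be solved in time $O(n\log n)$. If $\Gamma$ has no similarity tests, $\Lambda$ consists of FDs.*
2. *Otherwise, $\mathrm{LW}_k$ linearly reduces to $\mathrm{Resolve}(\Gamma)$ for some $k\ge3$. If $\Gamma$ has no similarity tests, then $k=3$.*

Under the triangle and hyperclique hypotheses, three properties of a set of matching rules therefore coincide: tameness, linear reducibility to acyclic global rules, and solvability in almost linear time. Without similarity tests, the triangle hypothesis suffices.

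The main difficulty is in part 2. A fixed rule set must realize a hard instance from an ordinary database with no merged cells, while none of its other rules sets off an unintended cascade of merges.

## 4 Computational Aspects

We now turn to arbitrary rules. They can always be rewritten as global rules by making cells explicit, though this may create cycles in their bodies.

**Definition 3.** A value position is *mutable* if some rule head merges its cells. The *encoding* $D^c$ replaces the value $v$ in each mutable cell $c$ by $c$ itself and adds the fact $\mathit{Val}(c,v)$. It also contains the similar pairs, and a fact $\mathit{Is}_o(o)$ for each object $o$ of $D$ named in a rule. The *expansion* of a body is built as follows.

- Replace each term $u$ at a mutable position by a fresh variable $c$, and add $\mathit{Val}(c,u)$.
- Replace each object constant $o$ by a fresh variable $x$, and add $\mathit{Is}_o(x)$.
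- If a variable $z$ occurred only at mutable positions, replace each of its occurrences in similarity atoms, after the first, by a fresh copy of $z$ with copies of its $\mathit{Val}$ atoms.

The *width* $w(\Gamma)$ is the largest submodular width of an expansion of a body in $\Gamma$.

By construction, the matches of a body in $D_\theta$ correspond to the homomorphisms from its expansion to the quotient $D^c/\theta$. Every head then equates two variables.

**Theorem 2.** *For every rule set $\Gamma$ and $\varepsilon>0$, $\mathrm{Resolve}(\Gamma)$ can be solved in time $O(n^{w(\Gamma)+\varepsilon})$. If all expansions are acyclic, time $O(n\log n)$ suffices.*

Matching rules have width at most 2. Use one bag for the two relational atoms, and for each mutable attribute one bag for its two $\mathit{Val}$ atoms.

A cycle of length $k$ has submodular width at most $2-1/\lceil k/2\rceil$ (Abo Khamis, Ngo, and Suciu 2017). Hence $\Gamma_1$ is resolved in time $O(n^{3/2+\varepsilon})$. The two hard rules of Bienvenu et al. expand to a 4-cycle and a 5-cycle, and are resolved in time $O(n^{5/3+\varepsilon})$.

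The acyclic case combines the smaller-half technique of congruence closure with insert-only maintenance of acyclic joins (Wang et al. 2023). For the general case, the submodular-width algorithms we know are static (Marx 2013; Abo Khamis, Ngo, and Suciu 2017; Abo Khamis and Chen 2026). The insert-only algorithm of Abo Khamis et al. (2024) attains the fractional hypertree width, which is 2 for $\Gamma_1$.

We therefore give an insert-only algorithm for submodular width. It borrows degree splitting and a perturbation argument from Marx. Its counting step follows the proof of Shannon inequalities for Kolmogorov complexity (Hammer et al. 2000).

The next result shows how large the price of locality can be. The *global reading* of a similarity-free rule set treats every position as an object position, so that every head merges objects.

**Theorem 3.** *The following similarity-free rule sets exist. In both cases, the global reading is resolved in time $O(n\log n)$.*

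1. *A set of matching rules that, under the hyperclique hypothesis, cannot be resolved in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*
2. *For each $k\ge3$, a set $\Gamma$ with acyclic bodies such that $k$-clique detection linearly reduces to $\mathrm{Resolve}(\Gamma)$.*

Finally, Theorem 1 has no effective extension to all rules. Call a rule *redundant* in $\Gamma$ if removing it never changes $\mathsf{res}(D,\Gamma)$.

**Theorem 4.** *For Lace⁺ rule sets without constants or similarity atoms, redundancy of a rule is undecidable. Under the triangle hypothesis, it is also undecidable whether $\mathrm{Resolve}(\Gamma)$ can be solved in almost linear time.*

When such a set has only rules for objects, redundancy is implication of equality-generating dependencies, which the chase decides (Beeri and Vardi 1984). Our proof adapts the usual encoding of Post's correspondence problem in Datalog with FDs (cf. Abiteboul and Hull 1988).

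## Appendix

### A. Proof of Theorem 1

We assume normal form. Call a set $U$ of attributes *saturated* if $U^+\subseteq U$ and $\delta(B)\subseteq U$ for all $B\in U$.

**Lemma 1.**

*(a) If $Z\subseteq{\downarrow}(Y\cup Y^+)$, then $Z^+\subseteq Y^+$. In particular, if $U$ is saturated and $Z\subseteq{\downarrow}U$, then $Z^+\subseteq U$.*

*(b) Intersections of saturated sets are saturated, and so are all sets $Y^+$, $\delta(B)$ and $X^*$.*

*(c) $B\in\delta(B)$ and $B^+\subseteq\delta(B)$.*

*Proof.* Part (a) follows by induction on the derivation of $Z^+$.

For (b), intersections are saturated by monotonicity. Part (a) gives $(Y^+)^+\subseteq Y^+$. Each $B\in Y^+$ is derived by a rule $Z\Rightarrow B$ with $Z\subseteq{\downarrow}(Y\cup Y^+)$, so $\delta(B)\subseteq Z^+\subseteq Y^+$. Thus $Y^+$ is saturated, and hence so is $\delta(B)$. Iterating (T1)–(T3) from the empty set shows that $X^*$ is a union of sets of the form $Y^+$. Together with (T1), this makes it saturated.

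For (c), $B\in Y^+$ for each rule $Y\Rightarrow B$, so $B\in\delta(B)$. Now apply (a) and (b). ∎

The lower bound is built in two stages. We first describe a state that we would like the rules to reach, and then realize it by a database.

A *configuration* for a relation $R$ has a finite set of *records* and, for each attribute $A$, an equivalence relation $\sim_A$ on them. We require ${\sim_B}\subseteq{\sim_A}$ whenever $A\in\delta(B)$.

For a rigid attribute, each class *carries* one constant of its own. For a dynamic attribute, each record carries a finite, possibly empty set of values, and a class carries the values of its records. Different attributes use different constants. The configuration also specifies a similarity relation. Its size counts records, carried values and similar pairs.

Two records pass $A$ if their $A$-classes are equal or carry a common constant. They pass $\tilde A$ if they pass $A$ or their $A$-classes carry similar values. Let $\mathsf{pass}(a,b)$ be the set of tests passed by $a,b$, and let $\mathsf{agree}(a,b)=\{A\mid a\sim_Ab\}$. The configuration is *consistent* if
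$$\mathsf{pass}(a,b)^+\subseteq\mathsf{agree}(a,b)\quad\text{for all records }a,b.$$
Equivalently, records that pass the body of a rule agree on its head.

We can *link* two records by any test other than an overlap test on a rigid attribute. For dynamic $C$, give them one common fresh value for the test $C$, or two fresh similar values for the test $\tilde C$. For rigid $C$ and the test $\tilde C$, declare their constants similar. A link makes the two $C$-classes pass the test, and affects no other pair of classes.

**Lemma 2.** *Deciding whether a configuration is consistent linearly reduces to $\mathrm{Resolve}(\Gamma)$.*

*Proof.* **Step 1: justifying a merge.** Let $B$ be dynamic and let $t\sim_Bt'$ be distinct records. Let $Y_1,\dots,Y_r$ be the bodies of the rules with head $B$. Add a *chain* $t=u_0,u_1,\dots,u_{6r}=t'$ whose inner records are new. Label its $6r$ *steps* $(u_{j-1},u_j)$ cyclically by $Y_1,\dots,Y_r$.

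Extend each $\sim_C$ minimally so that the ends of every step labelled $Y$ agree on $Y^+$. Give fresh constants to the new classes of rigid attributes. Then link the ends of each step by all tests in its label $Y$. Overlap tests on rigid attributes need no link, as these attributes lie in $Y^+$. Since each $Y^+$ is saturated, the requirement on $\delta$ is preserved.

If $C\in\delta(B)$, the whole chain joins the $C$-class that already contains $t$ and $t'$.

If $C\notin\delta(B)$, call a step labelled $Y$ a *$C$-break* when $C\notin Y^+$. Any $r$ consecutive steps include a $C$-break. The breaks cut the chain into at least seven intervals. The two end intervals join the classes of $t$ and $t'$, and every inner interval is a new class. No new link joins two different old classes.

Therefore $\mathsf{agree}$ and $\mathsf{pass}$ are unchanged on old records.

We claim that adding the chain preserves consistency. Let $a$ be new and $b\ne a$. There are two *routes* from $a$ to $b$, one in each direction along the chain. On reaching an end of the chain, a route *jumps* to $b$ if $b$ is old. If $b$ is new, it jumps to the other end and continues. Together the two routes use each step exactly once.

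Say that a route *supports* a test $\varphi$ if $\varphi\in{\downarrow}(Y\cup Y^+)$ for the label $Y$ of each of its steps, and the two old records of its jump, if any, pass $\varphi$.

Suppose that $a,b$ pass a test $\varphi$ on an attribute $C$. If $C\in\delta(B)$, both routes support $\varphi$, because the chain lies in one $C$-class. If $C\notin\delta(B)$, some route with at most one $C$-break supports $\varphi$, as the following cases show.

- If $a\sim_Cb$, follow their common class. This uses no break, and any jump is between $C$-equivalent records.
- If their classes are different and both old, then $a$ lies in an end interval, and $b$ is old or lies in the other end interval. The route through the end of $a$'s interval has no break, and its jump passes $\varphi$.
- Otherwise, one of the two classes is an inner interval. The test must then come from a link on a break bordering this interval, so $\varphi\in{\downarrow}Y$ for the label $Y$ of that break. Take the route that crosses this break and otherwise stays within the two classes.

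A route consists of at most two runs of consecutive steps. With at most one $C$-break, it has at most $(2r-1)+(r-1)<3r$ steps. At most one of the two routes is this short. Hence a single route supports every test in $\mathsf{pass}(a,b)$.

By Lemma 1(a), the ends of each step of that route agree on $\mathsf{pass}(a,b)^+$. So do the ends of its jump, by consistency of the old configuration. By transitivity, so do $a$ and $b$. This proves the claim.

For each dynamic $B$, add one chain for every edge of a spanning forest of $\sim_B$ on the original records. The resulting configuration has linear size. It is consistent exactly when the original one is.

**Step 2: building the database.** For each record $a$, create a *base fact*. It holds the constant of $a$'s class at each rigid attribute, and a fresh value $h_{a,C}$ at each dynamic attribute $C$. For each value $v$ carried by $a$ at $C$, add a copy of the base fact with $v$ in place of $h_{a,C}$, and declare $v\approx h_{a,C}$. Let $D$ be the resulting database, with all other relations empty.

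Let $\theta$ be the state in which two facts agree on $A$ exactly when their records do. It merges no distinct objects. In $D_\theta$, two facts pass exactly the tests that their records pass. Indeed, $h_{a,C}$ occurs in only one class. If it is similar to a value $v$ of another class, then both classes already carry $v$.

Next we show $\theta\subseteq\mathsf{res}(D,\Gamma)$. A base fact and a copy differing at $C$ pass every test except possibly $C$. As $C$ is dynamic, some rule merges their $C$-cells. They then pass all tests, and so come to agree on every attribute. Hence each base fact acquires all the values of its record.

The ends of a step labelled $Y$ now pass $Y$, so they come to agree on $Y^+$. In particular, each chain merges the $B$-cells of its endpoints. This yields all of $\theta$ on dynamic attributes. On rigid attributes, $\theta$ follows from equal constants and the rules $A\Rightarrow A$.

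If the configuration is consistent, then $\theta$ is closed, so $\mathsf{res}(D,\Gamma)=\theta$. Otherwise, some rule demands a merge outside $\theta$, so $\mathsf{res}(D,\Gamma)\neq\theta$. The two partitions can be compared in linear time. ∎

*Proof of Theorem 1.* The sets $Y^+$, $\delta(B)$ and $X^*$ are computed by monotone iterations over the attributes. Thus tameness is decidable in polynomial time.

**The tame case.** Turn each fact into a row with the following columns. For each attribute $A$, a column $\hat A$ holds its object or its cell. For each value attribute $A$, a column $A^\circ$ holds its original value. All entries are treated as objects.

For each attribute $B$ with a similarity test in $\Gamma$, and each value $v$ in column $B$, fix one fact $s^B_v$ holding $v$ there. For every ordered pair $v\approx v'$ of such values, put the rows of $s^B_v$ and $s^B_{v'}$ side by side in a relation $\mathit{Sim}_B$. All this takes linear time.

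Let $\Lambda$ contain the following rules. Here $Z$ ranges over sets of attributes of a relation, and $Y$ over sets of similarity tests on that relation that occur in $\Gamma$.

1. The FDs $\hat Z\to\hat A$ for $A\in Z^+$, and $\hat B\to\hat A$ for $A\in\delta(B)$.
2. The FDs $B^\circ\hat Z\to\hat A$, for value attributes $B$ and $A\in(\{B\}\cup Z)^+$.
3. For each relation $\mathit{Sim}_B$ and $A\in(\{\tilde B\}\cup Z\cup Y)^+$, the following rule. Suppose that $\mathit{Sim}_B(r,r')$ holds and $r,r'$ are equal on $\hat Z$. Suppose also that for each $\tilde C\in Y$ there is a fact $\mathit{Sim}_C(s,s')$ with $s[\hat C]=r[\hat C]$ and $s'[\hat C]=r'[\hat C]$. Then merge $r[\hat A]$ and $r'[\hat A]$.

FDs have two atoms, and the bodies in item 3 are stars centred on $\mathit{Sim}_B$. So all bodies are acyclic. No rule merges original values.

The state $\mathsf{res}(D,\Gamma)$ satisfies $\Lambda$. For all rules except $\hat B\to\hat A$, this holds because facts passing a set $X$ agree on $X^+$. If $B$ is an object attribute, the same reason applies to $\hat B\to\hat A$, since $B\Rightarrow B$ gives $\delta(B)\subseteq B^+$. If $B$ is a value attribute, agreement on $B$ is generated by pairs that pass the body $Y$ of some rule $Y\Rightarrow B$. Each such pair agrees on $Y^+\supseteq\delta(B)$.

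Conversely, let $\theta$ be the state computed by $\Lambda$. We show that it is closed under $\Gamma$. Suppose that $t,t'$ pass the body of $X\Rightarrow A$ in $D_\theta$, and let $W$ be the set of attributes on which they agree. By tameness, it suffices to verify (T1)–(T3) for $W$.

Condition (T1) follows from item 1. It implies (T2) for an object attribute $B\in X$, since then $B\in W$.

Let $B\in X$ be a value attribute. There are facts $s,s'$ with the same original $B$-value that agree on $B$ with $t,t'$, respectively. By item 1, they agree with $t,t'$ on all of $\delta(B)$. Thus $s,s'$ agree on $Z=W\cap\delta(B)$, and by item 2 they agree on $(\{B\}\cup Z)^+$. This set lies in $\delta(B)$ by Lemma 1, so $t,t'$ agree on it too. This proves (T2).

Let $\tilde B\in X$ be witnessed by $v\approx v'$. Some fact with original $B$-value $v$ agrees with $t$ on $B$, and hence on $\delta(B)\supseteq B^+$. By item 2, that fact agrees with $s^B_v$ on $B^+$. So $t$ agrees with $s^B_v$ on $B^+$, and likewise $t'$ with $s^B_{v'}$.

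Put $Z=W\cap B^+$ and $Y=\{\tilde C\in X\mid C\in B^+,\ C\text{ global}\}$. For $\tilde C\in Y$, witnessed by $u\approx u'$, the same argument shows that $t,t'$ agree with $s^C_u,s^C_{u'}$ on $C^+$, which contains $C$. As $C\in B^+$, the facts $s^B_v,s^B_{v'}$ also agree with $s^C_u,s^C_{u'}$ on $C$.

Item 3 therefore makes $s^B_v,s^B_{v'}$ agree on $(\{\tilde B\}\cup Z\cup Y)^+$. This set lies in $B^+$, so $t,t'$ agree on it. This proves (T3).

Hence $\theta=\mathsf{res}(D,\Gamma)$. The time bound follows from Theorem 2, whose proof is independent of this one.

**The remaining case.** Let $X\Rightarrow A$ be a rule with $A\notin W:=X^*$. Choose a minimal $S\subseteq X$ with $(W\cup S)^+\not\subseteq W$. By (T1), $S\ne\emptyset$. By minimality, $S$ contains no test on an attribute of $W$, and no two tests on the same attribute. An overlap test in $S$ is on a non-global, hence dynamic, attribute, since otherwise (T2) would put that attribute in $W$.

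By Lemma 2, it suffices to construct a configuration of linear size that is consistent exactly when a given $\mathrm{LW}_k$ instance has an empty join.

The first two cases share a construction. Records come in pairs of *twins*. Each record has an *owner*, and twins have different owners. Given a saturated set $U$, define $\sim_C$ as follows.

| Attribute $C$ | Records related by $\sim_C$ |
|---|---|
| $C\in U\cap W$ | all records |
| $C\in U\setminus W$ | records with the same owner |
| $C\in W\setminus U$ | records in the same pair |
| otherwise | each record with itself only |

Distinct records with the same owner then agree exactly on $U$. Twins agree exactly on $W$, and all other pairs exactly on $U\cap W$. These sets are saturated, so the requirement on $\delta$ holds. In both cases the input is a graph with parts $I,J,Q$.

*Case 1: $S$ contains an overlap test $B$.* Put $U=\delta(B)$, so that $B\in U\setminus W$. For each edge $ij$ between $I$ and $J$, create twins with owners $i$ and $j$, and link them by every test in $S\setminus\{B\}$. For each owner $p$, let one of its records carry all $Q$-neighbours of $p$ as $B$-values.

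The twins for $ij$ pass exactly ${\downarrow}(W\cup(S\setminus\{B\}))$, together with ${\downarrow}\{B\}$ if $ij$ lies in a triangle. So a triangle makes the configuration inconsistent.

Suppose there is no triangle. Twins satisfy the consistency condition by minimality of $S$. Distinct records with the same owner pass only ${\downarrow}U$, so they satisfy it too.

Any other pair passes only tests in ${\downarrow}U$. Beyond ${\downarrow}(U\cap W)$, it can pass tests on $B$ only if its owners have a common neighbour in $Q$. It can pass tests arising from links only if its owners are adjacent. These two events cannot both occur. Thus its tests lie in
$${\downarrow}\big(\{B\}\cup(U\cap W)\big)\quad\text{or in}\quad{\downarrow}\big(W\cup(S\setminus\{B\})\big).$$
Their closure lies in $W$, by (T2) or by minimality, and in $U$ by Lemma 1. So the configuration is consistent.

*Case 2: $S$ has only similarity tests, and one is on a non-global attribute.* Among the non-global $B$ with $\tilde B\in S$, choose one with $B^+$ minimal, and put $U=B^+$. Then $B\notin U\cup W$. Every $C\in U$ with $\tilde C\in S$ is global, since otherwise $C^+\subsetneq B^+$.

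There are just two owners, called $I$ and $J$. For each $q\in Q$, create twins and link them by every test in $S\setminus\{\tilde B\}$. The twin owned by $I$ carries the neighbours of $q$ in $I$ as $B$-values, and the other twin carries those in $J$. Declare $i\approx j$ for each edge $ij$ between $I$ and $J$.

The twins for $q$ pass exactly ${\downarrow}(W\cup(S\setminus\{\tilde B\}))$, together with $\tilde B$ if $q$ lies in a triangle. So they violate consistency exactly in that event.

Distinct records with the same owner pass only tests in ${\downarrow}(\{B\}\cup B^+)$, whose closure lies in $U$. Any other pair passes only tests in
$${\downarrow}(U\cap W)\ \cup\ \{\tilde B\}\ \cup\ \{\tilde C\in S\mid C\in U\}.$$
The closure of this set lies in $W$ by (T3), and in $U$ by Lemma 1. So the configuration is consistent exactly when there is no triangle.

*Case 3: $S$ has only similarity tests, all on global attributes.* Let $U_1,\dots,U_k$ be the distinct maximal sets among the $C^+$ with $\tilde C\in S$. Write $U_i=B_i^+$ with $\tilde B_i\in S$. Then $B_i\in U_j$ exactly when $i=j$, and every attribute tested in $S$ lies in some $U_i$.

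Take an instance of $\mathrm{LW}_{k+2}$ with variables $y_0,y_1$ and $\bar x=x_1,\dots,x_k$. It has relations $P_0(y_0,\bar x)$ and $P_1(y_1,\bar x)$, and relations $H_i$ omitting $x_i$.

Create a record $(\sigma,y,\bar x)$ for each $\sigma\in\{0,1\}$ and $(y,\bar x)\in P_\sigma$, and call $\sigma$ its *side*. Its *$C$-signature* consists of the coordinates $x_i$ with $C\notin U_i$, together with $(\sigma,y)$ if $C\notin W$. Let $\sim_C$ be equality of $C$-signatures. Then $\mathsf{agree}(a,b)$ is the intersection of the sets $U_i$ for which $x_i$ differs, and of $W$ if $(\sigma,y)$ differs. It is therefore saturated.

For each $\tilde C\in S$, let every $C$-class carry one constant of its own, and fix $i$ with $C\in U_i$. A tuple of $H_i$ determines one $C$-signature on each side. If both occur, declare their constants similar. This adds linearly many pairs.

Records on the same side pass only ${\downarrow}\mathsf{agree}(a,b)$, so they satisfy the consistency condition. Records on opposite sides may also pass tests from $S$.

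Suppose such records differ in $x_i$. Similar signatures have the same $x$-coordinates, so each passed test $\tilde C\in S$ has $C\in U_i$. Their tests thus lie in
$${\downarrow}(W\cap U_i)\cup\{\tilde C\in S\mid C\in U_i\}.$$
The closure of this set lies in $W$, by (T3) for $\tilde B_i$, and in $U_i$. As this holds for every differing coordinate, the consistency condition holds.

Finally, records $(0,y_0,\bar x)$ and $(1,y_1,\bar x)$ agree exactly on $W$. By minimality, they violate consistency exactly when they pass all of $S$. If $(y_0,y_1,\bar x)$ satisfies every $H_i$, they do pass $S$. Conversely, passing $\tilde B_i$ implies $H_i$, because the $B_i$-signature contains every $x_j$ with $j\ne i$. So the configuration is consistent exactly when the join is empty.

Without similarity tests, only Case 1 can occur. ∎

### B. Proof of Theorem 2

In this section, matches are ordinary homomorphisms. Each atom has its own copy of its relation. Constants and repeated variables are checked when a tuple is inserted.

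**Lemma 3.** *Fix an acyclic body with variables $x,y$. Under $M$ insertions, one can output pairs in total time $O(M)$ so that the following holds after each insertion. Every output pair is $(\mu(x),\mu(y))$ for a match $\mu$, and the output pairs generate the same equivalence relation as all such pairs.*

*Proof.* Fix a join tree. For an edge $uu'$, an assignment $\alpha$ to the variables shared by $u$ and $u'$ is *supported from $u$* if it extends to a match of all atoms on $u$'s side. When this first happens, store one such match.

It happens exactly when some tuple of $u$ extends $\alpha$ and has its projections on all other incident edges supported from their far sides. Index tuples by their projections. Each pair of a tuple and an incident edge changes status at most once, so maintenance takes time $O(M)$.

Output a pair in two situations.

- A tuple has all its projections supported from the far sides. Combine it with the stored matches and output the values of $x,y$.
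- An assignment on an edge is supported from both sides. Combine its two stored matches and output the values of $x,y$.

There are $O(M)$ outputs, and each comes from a match.

Let $\mu$ be any match, and let $u_0,\dots,u_k$ be a path from an atom containing $x$ to one containing $y$. For $1\le j\le k$, consider the restriction of $\mu$ to the edge $u_{j-1}u_j$. Let $L_j$ be the value of $x$ in its match stored from $u_{j-1}$, and $R_j$ the value of $y$ in its match stored from $u_j$. Put $L_0=\mu(x)$ and $R_{k+1}=\mu(y)$.

The first kind of output gives $(L_j,R_{j+1})$ for $0\le j\le k$. The second gives $(L_j,R_j)$ for $1\le j\le k$. These pairs connect $\mu(x)$ to $\mu(y)$. ∎

**Lemma 4.** *Fix $\varepsilon>0$ and a body of submodular width $w$. Given a bound $N$ on the number of insertions, one can maintain a growing relation $T_Z$ for each set $Z$ of variables, in total time $O(N^{w+\varepsilon})$, with the following property. After each insertion, every match $\mu$ has a tree decomposition such that $\mu|_Z\in T_Z$ for all its bags $Z$.*

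*Proof.* Let $v$ be the number of variables. Choose an integer $m\ge(wv^2+1)/\varepsilon$, and put
$$K=\lceil w(m+v^2)\rceil,\qquad L=2^v(K+1)+1.$$
Let $b\ge N^{1/m}$ be an integer, fixed below. We maintain sets $T^i_{Z,k}$ of assignments to $Z$, for $0\le i\le L$ and $0\le k\le K$.

At level 0, put the empty assignment into $T^0_{\emptyset,0}$. Put each tuple of an atom with variable set $e$ into $T^0_{e,m}$. Level $i+1$ is filled from level $i$ by three rules, for all choices of the sets and indices.

- **(P)** For $Z\subseteq X$, project $T^i_{X,k}$ into $T^{i+1}_{Z,k}$.
- **(H)** For $Z\subseteq X$ and $0\le d\le k$, put an assignment to $Z$ into $T^{i+1}_{Z,k-d}$ once it has at least $b^d$ extensions in $T^i_{X,k}$.
- **(J)** For $d\ge0$ and $l+d\le K$, combine each $\beta\in T^i_{Y,l}$ with each of the first $b^d$ extensions of $\beta|_{X\cap Y}$ to be inserted into $T^i_{X,k}$. Put the results into $T^{i+1}_{X\cup Y,\,l+d}$.

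Nothing is ever deleted. With hash indexes, each rule takes constant time per assignment read or produced.

By induction on $i$, at most $C_ib^k$ assignments are produced for $T^i_{Z,k}$, where $2\le C_0\le C_1\le\cdots$ do not depend on $N$ or $b$. Indeed, (P) preserves the bound, (H) divides it by $b^d$, and (J) multiplies it by $b^d$. Only constantly many rule instances feed each set.

Set $b=\max(\lceil N^{1/m}\rceil,C_L)$, and let $T_Z$ be the union of all $T^i_{Z,k}$. The total time is $O(b^K)=O(N^{w+\varepsilon})$.

Fix a moment after an insertion has been processed, and a match $\mu$. Let $c_i(Z)$ be the least $k$ with $\mu|_Z\in T^i_{Z,k}$, or $K+1$ if there is none. By (P), $c_{i+1}(Z)\le c_i(X)$ whenever $Z\subseteq X$.

In particular, the integers $c_i(Z)$ do not increase with $i$. Their sum over $Z$ lies between 0 and $2^v(K+1)$. So $c_{i+1}=c_i$ for some $i<L$. Call this function $c$. It is monotone, with $c(\emptyset)=0$ and $c(e)\le m$ for every atom $e$.

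We claim that
$$c(X\cup Y)+c(X\cap Y)\le c(X)+c(Y)+1.\tag{1}$$
If $c(X)$ or $c(Y)$ equals $K+1$, this follows from monotonicity. Otherwise, put $k=c(X)$ and $l=c(Y)$. Let $p\ge1$ be the number of extensions of $\mu|_{X\cap Y}$ in $T^i_{X,k}$, and take the largest $d\le k$ with $b^d\le p$. Since $p\le C_ib^k\le b^{k+1}$, we have $p\le b^{d+1}$.

Rule (H) gives $c(X\cap Y)\le k-d$. If $l+d+1\le K$, rule (J) gives $c(X\cup Y)\le l+d+1$, and otherwise this bound is trivial. Adding the two bounds proves (1).

Let $g(Z)=v^2-(v-|Z|)^2$. This function is monotone, and
$$g(X)+g(Y)-g(X\cup Y)-g(X\cap Y)=2\,|X\setminus Y|\,|Y\setminus X|.$$
The right side is at least 2 for incomparable sets. For comparable sets, submodularity is an identity. So by (1), the function $f=(c+g)/(m+v^2)$ is submodular.

It is also monotone, with $f(\emptyset)=0$ and $f(e)\le1$ for every atom. Hence some tree decomposition has $f(Z)\le w$ on all bags. These bags have $c(Z)\le K$, which means $\mu|_Z\in T_Z$. ∎

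*Proof of Theorem 2.* We work with $D^c$ and the expansions. Maintain a state $\theta$, initially trivial, with a representative for each class. Also maintain a growing store of facts, initially $D^c$.

For an acyclic expansion, run Lemma 3 on the store, with the two head variables as $x,y$.

For any other expansion, run Lemma 4. For each of its finitely many tree decompositions with distinct bags, form the conjunction of the bag relations $T_Z$ and all original atoms. This conjunction is acyclic, since each atom can be attached to a bag containing it. Each of its matches is a match of the expansion. By Lemma 4, every match of the expansion arises from some decomposition. Run Lemma 3 on each of these conjunctions.

Queue all output pairs. When a queued pair lies in different classes, merge them. Keep the representative of the class with more occurrences in $D^c$. For each fact of $D^c$ that mentions the other class, insert its image under the new representatives into the store. Older images remain. Stop when all insertions and pairs have been processed.

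Whenever an occurrence is renamed, the number of occurrences of its class at least doubles. So there are $N=O(n\log n)$ insertions in all, and this bound is known in advance. The total time is $O(N)$ if all expansions are acyclic, and $O(N^{w(\Gamma)+\varepsilon/2})=O(n^{w(\Gamma)+\varepsilon})$ in general.

Let $\theta^*=\mathsf{res}(D,\Gamma)$. As long as $\theta\subseteq\theta^*$, the quotient map sends every stored fact, including the older images, to a fact of $D^c/\theta^*$. Every output pair therefore belongs to $\theta^*$. By induction, $\theta\subseteq\theta^*$ throughout.

At termination, the store contains a copy of $D^c/\theta$. By Lemma 3, $\theta$ contains the head pair of every match in the store. So $\theta$ is closed, and $\theta=\theta^*$. ∎

### C. Proof of Theorem 3

All bodies below are acyclic, so Theorem 2 gives the bound for the global readings.

**Part 1.** Use object attributes $K_1,\dots,K_{18},C$ and value attributes $B_1,\dots,B_{18}$. The rules are $K_i\Rightarrow B_i$ for all $i$, and $B_1\cdots B_{18}\Rightarrow C$.

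Given a 3-uniform hypergraph on $N$ vertices, create a *left* and a *right* fact for each ordered hyperedge. There are 18 ways to choose two of the three positions on one side and one position on the other side. Assign each way an index $i$.

For index $i$, a fact on the side with two chosen positions has $K_i=(i,u,u')$, where $u,u'$ are its vertices at these positions. A fact on the other side has $B_i$ equal to its vertex at the chosen position. For each $i$ and each ordered hyperedge $(u,u',z)$, add an auxiliary fact with $K_i=(i,u,u')$ and $B_i=z$. All unspecified entries are fresh. The database has $O(N^3)$ facts.

After the rules $K_i\Rightarrow B_i$ have been applied, a left and a right fact pass $B_i$ exactly when the three chosen vertices form a hyperedge. So they pass all 18 tests exactly when their six vertices form a clique.

An auxiliary fact has unshared values in 17 columns, so it passes all tests with no other fact. Merges on $C$ trigger nothing. Hence some left and right facts end up agreeing on $C$ exactly when there is a 6-clique. For $0<\varepsilon<1$, time $O(n^{2-\varepsilon})$ would detect one in time $O(N^{6-3\varepsilon})$.

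**Part 2.** We omit tids. Use $G(a,z_1,\dots,z_k)$ with one object attribute and $k$ value attributes, a relation $E$ on values, and a relation $O$ on objects. Take the matching rules $a\Rightarrow z_i$ on $G$, and the rule
$$G(a,z_1,\dots,z_k)\wedge\bigwedge_{i<j}E(z_i,z_j)\wedge O(x,y)\ \Rightarrow\ \mathsf{EqO}(x,y),$$
whose head merges the objects $x$ and $y$.

Given a loopless graph, store its edges in $E$ in both directions. Add $G(a_0,u,\dots,u)$ for each vertex $u$, and one fact $O(o,o')$. Every value cell of $G$ acquires the whole vertex set. So $o$ and $o'$ merge exactly when the graph has a $k$-clique. ∎

### D. Proof of Theorem 4

Take an instance $(u_1,v_1),\dots,(u_m,v_m)$ of Post's correspondence problem, with nonempty words over $\{0,1\}$.

The schema has binary relations $S_0,S_1,S_\#,E,O$, a unary relation $\mathit{Start}$ and guard relations $G_1,\dots,G_m$, all on objects. It also has unary relations $\mathit{Zero}$ and $\mathit{One}$ on values, and a relation $F$ with two object positions and one value position. We display tids only for $F$, and use three abbreviations.

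- $\mathit{Marked}(x,y)$ stands for $F(t,x,y,z)\wedge\mathit{Zero}(z)\wedge F(t,x,y,z')\wedge\mathit{One}(z')$.
- The head *mark$(x,y)$* adds $F(s,x,y,p)\wedge F(s',x,y,p')$ to the body, with fresh $s,s',p,p'$, and merges the value cells of $s$ and $s'$.
- The head *alarm* adds an $O$-atom with two fresh variables to the body and merges them.

Let $\pi_i(x,y,x',y')$ be the conjunction of an $S$-path labelled $u_i$ from $x$ to $x'$, an $S$-path labelled $v_i$ from $y$ to $y'$, and a $G_i$-atom containing all variables of both paths. Let $\Gamma_0$ consist of the following rules, for $a,b\in\{0,1,\#\}$ with $a\ne b$ and $1\le i\le m$:
$$\begin{aligned}
S_a(x,y)\wedge S_a(x,y')&\Rightarrow\mathsf{EqO}(y,y'),\\
S_a(x,y)\wedge S_b(x,y')&\Rightarrow\textit{alarm},\\
\mathit{Zero}(z)\wedge\mathit{One}(z)&\Rightarrow\textit{alarm},\\
\mathit{Start}(x)\wedge\pi_i(x,x,x',y')&\Rightarrow\textit{mark}(x',y'),\\
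\mathit{Marked}(x,y)\wedge\pi_i(x,y,x',y')&\Rightarrow\textit{mark}(x',y').
\end{aligned}$$
Thanks to the guards, all their expansions are acyclic. Let $\Gamma=\Gamma_0\cup\{\rho\}$, where $\rho$ is
$$\mathit{Marked}(x,x)\wedge S_\#(x,x')\wedge E(y_1,y_2)\wedge E(y_2,y_3)\wedge E(y_3,y_1)\Rightarrow\textit{alarm}.$$

*Suppose the instance has no solution.* Let $\theta=\mathsf{res}(D,\Gamma_0)$. If the condition of an alarm rule of $\Gamma_0$ holds in $D_\theta$, then all $O$-pairs are merged, so $\rho$ is satisfied.

Otherwise, no value is in both $\mathit{Zero}$ and $\mathit{One}$, and each object class has at most one outgoing $S$-edge. A fact witnessing $\mathit{Marked}(x,y)$ must then have had its cell merged with another. Cells are merged only between $F$-facts whose objects are equivalent.

By induction on the derivation, $\mathit{Marked}(x,y)$ therefore implies that there are a start class and a nonempty sequence $i_1,\dots,i_\ell$ with the following property. Paths labelled $u_{i_1}\cdots u_{i_\ell}$ and $v_{i_1}\cdots v_{i_\ell}$ lead from that class to $x$ and $y$, respectively.

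If the body of $\rho$ held, both words followed by $\#$ would label paths from the same class. One of the extended words would be a prefix of the other, so the two words would be equal. This contradicts our assumption.

So $\theta$ is always closed under $\rho$. Thus $\rho$ is redundant, and Theorem 2 solves $\mathrm{Resolve}(\Gamma)$ in time $O(n\log n)$.

*Suppose the instance has a solution, spelling a word $u$.* Take a simple $S$-path labelled $u\#$, put its first node in $\mathit{Start}$, and add the guard facts used by the solution. For every pair of path nodes, add two $F$-facts, with values 0 and 1. Add $\mathit{Zero}(0)$, $\mathit{One}(1)$ and $O(o,o')$ for two fresh objects.

On this fixed database, $\Gamma_0$ merges no distinct objects, and it derives $\mathit{Marked}(x,x)$ for the node $x$ reached by $u$. Now store any loopless graph in $E$, on fresh objects and with edges in both directions. Then $\Gamma$ merges $o$ and $o'$ exactly when the graph has a triangle. So $\rho$ is not redundant, and triangle detection linearly reduces to $\mathrm{Resolve}(\Gamma)$.

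Both claims now follow from the undecidability of Post's correspondence problem. ∎
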